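\documentclass[reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[On sharp bounds of matrix eigenvalues]{On sharp bounds of matrix eigenvalues in terms of the trace, the norm and the self-commutator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{15A18, 15A42, 15A60}
\keywords{Trace, Rank, Eigenvalue, Self-commutator, Jordan block}

\begin{abstract}
We find the smallest disk that contains an eigenvalue of given geometric multiplicity when only the order of a matrix $A$, its trace, and the Frobenius norms of $A$ and $AA^*-A^*A$ are known, and we describe the extremal matrices. For a nonnormal matrix with at least two distinct eigenvalues, we also find the best radius up to an absolute constant factor when the Jordan blocks of the eigenvalue are prescribed.
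\end{abstract}

\maketitle

\section{Introduction}

The eigenvalues of a matrix can be enclosed in a disk about their mean whose radius is computed from a few traces \cite{Chen,HW,SKS,WS,ZJ}. Chen \cite{Chen} gave such a disk which takes into account both the multiplicity of the eigenvalue and the nonnormality of the matrix. In this note we determine the best disk that can be obtained from the same data.

Let $A$ be an $n\times n$ complex matrix, $n\ge2$, with eigenvalues $\lambda_1,\dots,\lambda_n$. We write $\|\cdot\|$ for the Frobenius norm of a matrix and the Euclidean norm of a vector, and we put
$$
\mu_A=\frac{\tr A}{n},\qquad q_A=\|A-\mu_AI\|^2=\|A\|^2-\frac{|\tr A|^2}{n},\qquad
\Delta_A=\frac{\|AA^*-A^*A\|^2}{2}.
$$
The numbers $q_A$ and $\Delta_A$ are unchanged by unitary similarity and by adding a multiple of $I$. They satisfy $0\le\Delta_A\le q_A^2$ (see Lemma \ref{l:id}). If $A$ is not scalar, let
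$$
\varepsilon_A=1-\Delta_A/q_A^2\in[0,1].
$$

For an eigenvalue $\lambda$ of geometric multiplicity $t$, the bound of \cite[Theorem 2.1]{Chen} is
\begin{equation}\label{chen}
|\lambda-\mu_A|^2\le\frac{n-t}{(2n-t)t}\left(\frac{n-t}{n}\,q_A+\sqrt{q_A^2-\frac{(2n-t)t}{n^2}\Delta_A}\right).
\end{equation}
The best earlier bound in these quantities that we know of is
\begin{equation}\label{known}
|\lambda-\mu_A|^2\le\frac{n-t}{nt}\sqrt{q_A^2-\Delta_A},
\end{equation}
where $t$ may even be the algebraic multiplicity. It follows from the inequality of Kress, de Vries and Wegmann \cite{KVW} and an inequality of Samuelson's type \cite{SSS}; details are given in the remarks at the end.

For geometric multiplicity, our bound is strictly smaller than both \eqref{chen} and \eqref{known} whenever $n\ge3$ and $0<\Delta_A<q_A^2$, and it cannot be lowered for any value of the data. For algebraic multiplicity less than $n$ and $0<\Delta_A<q_A^2$, we obtain a bound that depends on the largest Jordan block and is best possible up to an absolute constant factor.

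\section{Main theorems}

For $1\le t<n$, $q\ge0$ and $0\le\Delta\le q^2$, define $R_t(q,\Delta)\ge0$ by
\begin{equation}\label{R}
R_t(q,\Delta)^2=\inf_{0\le u<1}\left(\frac1{t-u^2}-\frac1n\right)\left(q-\frac{2u}{1+u^2}\sqrt\Delta\right).
\end{equation}
Letting $u\to1$ shows that $R_t(q,q^2)=0$. We also need the $n\times n$ matrices
$$
N(a,b,c)=\begin{pmatrix}a&0\\c&0\end{pmatrix}\oplus bI_{n-t-1}\oplus0_{t-1},\qquad
N_u=N\left(1+u^2,\,1,\,\frac{u(1+u^2)}{\sqrt{1-u^2}}\right),
$$
where $0\le u<1$. The eigenvalue $0$ of $N_u$ has geometric multiplicity exactly $t$.

\begin{theorem}\label{t:bound}
Let $1\le t<n$, and let $\lambda$ be an eigenvalue of an $n\times n$ complex matrix $A$ with geometric multiplicity at least $t$. Then
\begin{equation}\label{main}
|\lambda-\mu_A|\le R_t(q_A,\Delta_A).
\end{equation}
When $\Delta_A<q_A^2$, equality holds if and only if $A$ is unitarily similar to $\lambda I+bN_u$ for some complex $b\ne0$ and some $u\in[0,1)$.
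\end{theorem}

No further restriction on $\lambda$ follows from these data.

\begin{theorem}\label{t:disk}
Fix $1\le t<n$, $\mu\in\mathbb C$, $q>0$ and $0\le\Delta\le q^2$. Let $\Omega$ be the set of all numbers that are eigenvalues of geometric multiplicity at least $t$ of some $n\times n$ matrix $A$ with $(\mu_A,q_A,\Delta_A)=(\mu,q,\Delta)$. Then $\Omega$ is the disk $|z-\mu|\le R_t(q,\Delta)$ if $t\le n-2$, and the circle $|z-\mu|=R_t(q,\Delta)$ if $t=n-1$.
\end{theorem}

Each value of $u$ in \eqref{R} gives an explicit bound. One choice leads to the following estimates.

\begin{corollary}\label{c:explicit}
Let $1\le t<n$, $q>0$ and $0<\Delta<q^2$, and put
$$
\gamma=\frac{\sqrt{(t+1)^2q^2-4t\Delta}-(t-1)q}{2t},\qquad\omega=\frac{q-t\gamma}{q+\gamma}.
$$
Then
\begin{equation}\label{explicit}
\frac{n-t+1}{2n}\,\gamma\le R_t(q,\Delta)^2\le\frac{n-t+\omega}{n(1+\omega)}\,\gamma\le\frac{n-t}{nt}\sqrt{q^2-\Delta},
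\end{equation}
and the last inequality is strict if $n\ge3$. In particular,
\begin{equation}\label{t1}
R_1(q,\Delta)^2\le\frac12\sqrt{q^2-\Delta}+\frac{n-2}{2n}\cdot\frac{q^2-\Delta}{q}.
\end{equation}
\end{corollary}

The last theorem takes the Jordan structure of the eigenvalue into account.

\begin{theorem}\label{t:jordan}
Let $1\le k\le p<n$, $\mu\in\mathbb C$, $q>0$ and $0<\varepsilon<1$, and put
$$
\tau=p-k+k\,\varepsilon^{1/(k+1)},\qquad G=\varepsilon q\left(\frac1\tau-\frac1n\right).
$$
Fix a list of positive integers with sum $p$ and largest term $k$. Consider all pairs $(A,\lambda)$ in which $A$ is an $n\times n$ matrix with $(\mu_A,q_A,\varepsilon_A)=(\mu,q,\varepsilon)$ and $\lambda$ is an eigenvalue of $A$ whose Jordan blocks have the orders in this list. Then
\begin{equation}\label{jordan}
\frac{G}{14}\le\sup_{(A,\lambda)}|\lambda-\mu|^2\le2G.
\end{equation}
\end{theorem}

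\section{Proofs of the theorems}

We begin with three lemmas.

\begin{lemma}\label{l:id}
Let $M=(m_{ij})$ satisfy $M^*M={\rm diag}(\sigma_1^2,\dots,\sigma_n^2)$. Put $d_j=\sum_{i\ne j}|m_{ij}|^2$, so that $\sigma_j^2=d_j+|m_{jj}|^2$. Then
\begin{equation}\label{id}
\Delta_M=\sum_j\sigma_j^2d_j-\sum_i\sigma_i^2\sum_{j\ne i}|m_{ij}|^2.
\end{equation}
Consequently $\Delta_A\le q_A^2$ for every square matrix $A$.
\end{lemma}

\begin{proof}
We have
$$
\Delta_M=\tr\big((M^*M)^2\big)-\tr(M^*M\,MM^*)=\sum_i\sigma_i^4-\sum_i\sigma_i^2\sum_j|m_{ij}|^2,
$$
which is \eqref{id}. It also shows that $\Delta_M\le\|M\|^4$. Every square matrix, and in particular $A-\mu_AI$, is unitarily similar to a matrix $M$ with $M^*M$ diagonal. This gives the last assertion.
\end{proof}

The next lemma replaces the inequality $|\tr M|^2\le\rank(M)\sqrt{\|M\|^4-\Delta_M}$ of \cite[Lemma 3.2]{Chen}.

\begin{lemma}\label{l:rank}
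Let $1\le t<n$, $r=n-t$ and $0\le u<1$. If $M$ is an $n\times n$ matrix with $\rank M\le r$, then
\begin{equation}\label{rank}
|\tr M|^2\le(r+u^2)\left(\|M\|^2-\frac{2u}{1+u^2}\sqrt{\Delta_M}\right).
\end{equation}
Equality holds if and only if $M$ is unitarily similar to $bN_u$ for some $b\in\mathbb C$.
\end{lemma}

\begin{proof}
After a unitary similarity, $M^*M$ is diagonal, the last $t$ columns of $M$ vanish, and $a=|m_{11}|$ is the largest of the numbers $|m_{jj}|$. Let $d=\sum_jd_j$. By Lemma \ref{l:id},
\begin{equation}\label{s1}
\Delta_M\le\sum_jd_j\big(d_j+|m_{jj}|^2\big)\le d(d+a^2).
\end{equation}
Hence
\begin{equation}\label{s2}
2u\sqrt{\Delta_M}\le2u\sqrt{d(d+a^2)}\le d+u^2(d+a^2).
\end{equation}
Since $\|M\|^2=d+\sum_{j\le r}|m_{jj}|^2$, it follows from \eqref{s2} and the Cauchy--Schwarz inequality that
\begin{equation}\label{s3}
\|M\|^2-\frac{2u}{1+u^2}\sqrt{\Delta_M}\ge\frac{a^2}{1+u^2}+\sum_{j=2}^r|m_{jj}|^2\ge\frac{|\tr M|^2}{r+u^2}.
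\end{equation}
This proves \eqref{rank}.

Suppose that equality holds. The last steps of \eqref{s3} and \eqref{s2} give, for some $b\in\mathbb C$,
$$
m_{11}=(1+u^2)b,\qquad m_{22}=\dots=m_{rr}=b,\qquad d=u^2(d+a^2).
$$
If $ub=0$, then $d=0$, so $M$ is diagonal and is unitarily similar to $bN_u$. If $ub\ne0$, both inequalities in \eqref{s1} are equalities. The second forces $d_j=0$ for $j\ge2$, because $|m_{jj}|<a$. The first forces the double sum in \eqref{id} to vanish. As $\sigma_i^2>0$ for $i\le r$, the first $r$ rows have no nonzero off-diagonal entry. Thus the off-diagonal part of $M$ consists of the vector $(m_{r+1,1},\dots,m_{n1})$, whose norm is $\sqrt d=ua/\sqrt{1-u^2}$. A unitary change of the last $t$ coordinates, followed by a permutation, turns $M$ into $bN_u$.

Conversely, direct multiplication gives
\begin{equation}\label{DN}
\Delta_{N(a,b,c)}=|c|^2\big(|c|^2+|a|^2\big).
\end{equation}
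With the entries of $bN_u$, every step in \eqref{s1}--\eqref{s3} is therefore an equality.
\end{proof}

The third lemma compares $\varepsilon_Aq_A$ with the squared distance from $A-\mu_AI$ to the nilpotent matrices of rank at most one.

\begin{lemma}\label{l:dist}
Let $A\ne0$ have trace zero, and write $q=q_A$, $\varepsilon=\varepsilon_A$.
\begin{enumerate}
\item[(a)] There are vectors $x,y$ with $y^*x=0$, $\|x\|^2=q$, $\|y\|^2=1-\varepsilon$ and $\|A-xy^*\|^2\le\varepsilon q$.
\item[(b)] For all nonzero vectors $x,y$ with $y^*x=0$, we have $\varepsilon q\le4\|A-xy^*\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may assume that $A^*A$ is diagonal. Lemma \ref{l:id} gives $\Delta_A\le q\max_jd_j$, so $d_j\ge(1-\varepsilon)q$ for some $j$. Let $e_j$ be the $j$th coordinate vector, and choose a unit vector $v\perp e_j$ with $v^*Ae_j=\sqrt{d_j}$. For $x=\sqrt q\,v$ and $y=\sqrt{1-\varepsilon}\,e_j$ we get
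$$
\|A-xy^*\|^2=q-2\sqrt{(1-\varepsilon)q\,d_j}+(1-\varepsilon)q\le\varepsilon q.
$$

(b) We may assume that $x$ and $y$ are multiples of $e_1$ and $e_2$, respectively. Write $A=(a_{ij})$ and $\eta=q-|a_{12}|^2$, so that $\eta\le\|A-xy^*\|^2$. The matrix $(h_{ij})=AA^*-A^*A$ satisfies
$$
h_{11}=\sum_j|a_{1j}|^2-\sum_i|a_{i1}|^2\ge|a_{12}|^2-\eta=q-2\eta,
$$
and likewise $-h_{22}\ge q-2\eta$. Since $2\Delta_A\ge h_{11}^2+h_{22}^2$, we obtain $\sqrt{\Delta_A}\ge q-2\eta$. Finally,
\begin{equation}\label{eq}
\varepsilon_Aq_A=\frac{(q_A-\sqrt{\Delta_A})(q_A+\sqrt{\Delta_A})}{q_A}\le2\big(q_A-\sqrt{\Delta_A}\big)
\end{equation}
holds for every nonscalar matrix, and here the right side is at most $4\eta$.
\end{proof}

We now turn to the results of Section 2.

\begin{proof}[Proof of Theorem {\rm\ref{t:bound}}]
Write $q=q_A$, $\Delta=\Delta_A$ and $\rho=|\lambda-\mu_A|$, and let $f(u)$ be the expression under the infimum in \eqref{R}. As in \cite{Chen}, we pass to $M=A-\lambda I$, for which
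$$
\rank M\le n-t,\qquad|\tr M|=n\rho,\qquad\|M\|^2=q+n\rho^2,\qquad\Delta_M=\Delta.
$$
With these values, \eqref{rank} reads
$$
n(t-u^2)\rho^2\le(n-t+u^2)\left(q-\frac{2u}{1+u^2}\sqrt\Delta\right),
$$
that is, $\rho^2\le f(u)$. This proves \eqref{main}. By Lemma \ref{l:rank}, $\rho^2=f(u)$ if and only if $M$ is unitarily similar to a multiple of $N_u$. In that case equality holds in \eqref{main}, and the infimum in \eqref{R} is attained at $u$.

It remains to show that the infimum is attained whenever $\Delta<q^2$. The ratio $\Delta_{N_u}/q_{N_u}^2$ is continuous on $[0,1)$ and vanishes at $u=0$. As $u\to1$, the diagonal of $N_u$ stays bounded and its off-diagonal entry tends to infinity, so the ratio tends to $1$ by \eqref{DN}. Therefore
\begin{equation}\label{realize}
(q_{bN_u},\Delta_{bN_u})=(q,\Delta)\quad\text{for some }b>0\text{ and }u\in[0,1),
\end{equation}
for any $q>0$ and $0\le\Delta<q^2$. The preceding paragraph, applied to $bN_u$ and its eigenvalue $0$, shows that $f(u)=R_t(q,\Delta)^2$. Equality in \eqref{main} thus means $\rho^2=f(u)$, so $M$ is unitarily similar to a multiple of $N_u$. The multiple is nonzero because $q>0$.
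\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:disk}}]
Put $R=R_t(q,\Delta)$ and $r=n-t$. By Theorem \ref{t:bound}, $\Omega$ lies in the disk $|z-\mu|\le R$. If a matrix $M$ has $\rank M\le r$, $q_M=q$ and $\Delta_M=\Delta$, then the matrices $\mu I+e^{i\phi}(M-\mu_MI)$ show that $\Omega$ contains the circle $|z-\mu|=|\mu_M|$.

If $\Delta=q^2$, then $R=0$, and $M=N(0,0,\sqrt q)$ gives $\Omega=\{\mu\}$. Assume that $\Delta<q^2$. The matrix in \eqref{realize} shows that $\Omega$ contains the circle of radius $R$.

Let $r=1$, and let $A$ realize a point $\lambda\in\Omega$. Then $A-\lambda I$ has rank one, so it is unitarily similar to $aN(1,0,c)$ with $a\ne0$ and $c\ge0$, or to $N(0,0,c)$. The second case would give $\Delta=q^2$. In the first case the matrix is a multiple of $N_u$ with $u/\sqrt{1-u^2}=c$, and hence $|\lambda-\mu|=R$.

Let $r\ge2$. For real $a,b$, put $M(a,b)=N(a,b,c)$, where $c\ge0$ and $c^2=\sqrt{\Delta+a^4/4}-a^2/2$. Then $\rank M(a,b)\le r$ and $\Delta_{M(a,b)}=\Delta$ by \eqref{DN}, while
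$$
g(a,b):=q_{M(a,b)}=\sqrt{\Delta+\frac{a^4}{4}}+\left[\frac{a^2}2+(r-1)b^2-\frac{(a+(r-1)b)^2}{n}\right].
$$
The quadratic form in brackets is nonnegative by the Cauchy--Schwarz inequality, since $r+1\le n$. The matrix in \eqref{realize} is some $M(a_0,b_0)$, with $g(a_0,b_0)=q$ and $a_0+(r-1)b_0=nR$. Let $0\le\theta\le1$. The line $a+(r-1)b=n\theta R$ contains the point $(\theta a_0,\theta b_0)$, at which $g\le q$. On the other hand, $g\ge a^2/2$ is unbounded on this line. So $g=q$ at some point of the line, and $\Omega$ contains the circle of radius $\theta R$.
\end{proof}

\begin{proof}[Proof of Corollary {\rm\ref{c:explicit}}]
The number $\gamma$ is the positive root of $(q+\gamma)(q-t\gamma)=\Delta$. Hence $0<t\gamma<q$ and $0<\omega<1$. We have
$$
q(1+u^2)-2u\sqrt\Delta=\gamma(t-u^2)+(q+\gamma)(u-\sqrt\omega)^2,
$$
so the expression under the infimum in \eqref{R} equals
$$
\frac{n-t+u^2}{n(1+u^2)}\left(\gamma+\frac{(q+\gamma)(u-\sqrt\omega)^2}{t-u^2}\right).
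$$
The first factor is at least $(n-t+1)/(2n)$, which gives the first inequality in \eqref{explicit}. The choice $u=\sqrt\omega$ gives the second. For the third, note that $(n-t+\omega)/(1+\omega)\le n-t$, strictly if $n-t\ge2$, and that
$$
q^2-\Delta=t\gamma^2+(t-1)q\gamma\ge t^2\gamma^2,
$$
strictly if $t\ge2$. One of these two cases occurs when $n\ge3$. For $t=1$ we have $\gamma=\sqrt{q^2-\Delta}$, and the second inequality in \eqref{explicit} becomes \eqref{t1}.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{t:jordan}}]
Put
$$
m=n-p,\qquad\kappa=\varepsilon^{1/(k+1)},\qquad L=k(1-\kappa),
$$
so that $\tau=p-L$ and $1/\tau-1/n=(m+L)/(n\tau)$.

\smallskip
\emph{The upper bound.} After a shift and a rotation, $\tr A=0$ and $\lambda=\rho\ge0$. Let $K_j=\ker(A-\rho I)^j$ for $0\le j\le k$. Put $H_j=K_j\cap K_{j-1}^\perp$ for $1\le j\le k$, and $H_{k+1}=K_k^\perp$. With respect to $H_1\oplus\dots\oplus H_{k+1}$ the matrix $A$ is block upper triangular. Its first $k$ diagonal blocks equal $\rho I$ and have total order $p$. The last one has order $m$ and trace $-p\rho$.

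Take $x,y$ from Lemma \ref{l:dist}(a), and let $x_j,y_j$ be their components in $H_j$. Set
$$
w=\sum_{j=1}^ky_j^*x_j=-y_{k+1}^*x_{k+1},\qquad Y_j=\varepsilon+\sum_{i=1}^j\|y_i\|^2,
$$
so that $Y_0=\varepsilon$ and $Y_{k+1}=1$. The blocks $E_{ji}$ of $E=A-xy^*$ satisfy
\begin{align*}
\sum_{i\le j}\|E_{ji}\|^2&=\rho^2\dim H_j-2\rho\re(y_j^*x_j)+\|x_j\|^2(Y_j-\varepsilon)\qquad(j\le k),\\
\sum_{i\le k+1}\|E_{k+1,i}\|^2&\ge\|x_{k+1}\|^2(Y_k-\varepsilon)+\frac{|p\rho-w|^2}{m}.
\end{align*}
In the second line we used $\tr E_{k+1,k+1}=w-p\rho$. Add these relations and use $\|E\|^2+\varepsilon\|x\|^2\le2\varepsilon q$. The result is
\begin{equation}\label{sum}
2\varepsilon q\ge p\rho^2-2\rho\re w+\frac{|p\rho-w|^2}{m}+S_1+S_2
=\frac{|n\rho-w|^2}{m}-n\rho^2+S_1+S_2,
\end{equation}
where $S_1=\sum_{j\le k}\|x_j\|^2Y_j$ and $S_2=\|x_{k+1}\|^2Y_k$.

We claim that $S_1+S_2\ge|w|^2/L$. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities,
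\begin{equation}\label{amgm}
|w|^2\le S_1\sum_{j=1}^k\frac{\|y_j\|^2}{Y_j}=S_1\sum_{j=1}^k\left(1-\frac{Y_{j-1}}{Y_j}\right)\le kS_1\left(1-\Big(\frac{\varepsilon}{Y_k}\Big)^{1/k}\right).
\end{equation}
If $Y_k\le\kappa$, the right side is at most $LS_1$, and the claim follows. If $Y_k>\kappa$, then $|w|^2\le\|x_{k+1}\|^2(1-Y_k)$ gives $S_2\ge\kappa|w|^2/(1-\kappa)$, and \eqref{amgm} gives $S_1\ge|w|^2/k$. The claim follows again, because
$$
\frac1k+\frac{\kappa}{1-\kappa}\ge\frac1k\left(1+\frac{\kappa}{1-\kappa}\right)=\frac1L.
$$
From \eqref{sum}, the claim and the Cauchy--Schwarz inequality, we get
$$
2\varepsilon q\ge\frac{|n\rho-w|^2}{m}+\frac{|w|^2}{L}-n\rho^2\ge\frac{n^2\rho^2}{m+L}-n\rho^2=\frac{n\tau}{m+L}\,\rho^2.
$$
This is $\rho^2\le2G$.

\smallskip
\emph{The lower bound.} Denote the supremum in \eqref{jordan} by $\Sigma$. Let $\mathcal T$ be the set of upper triangular $n\times n$ matrices whose Jordan blocks for the eigenvalue $1$ have the prescribed orders. We first show that
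\begin{equation}\label{test}
\Sigma\ge\frac{q\,|1-\mu_B|^2}{q_B}\quad\text{for every nonscalar }B\in\overline{\mathcal T}\text{ with }\varepsilon_B<\varepsilon.
\end{equation}
By continuity it suffices to treat $B=(b_{ij})\in\mathcal T$. For $0<\theta\le1$, the matrix $B(\theta)=(\theta^{j-i}b_{ij})$ is similar to $B$, and $q_{B(\theta)}\le q_B$. As $\theta\to0$ it tends to a diagonal matrix, which is not scalar because $1\le p<n$. Thus $\varepsilon_{B(\theta)}\to1$, and $\varepsilon_{B(\theta)}=\varepsilon$ for some $\theta$. Scaling and shifting this matrix so that it has the data $(\mu,q,\varepsilon)$ proves \eqref{test}. We apply \eqref{test} to two matrices.

The first is $B=(I_p\oplus0_m)+c\,e_pe_{p+1}^*$ with $c>0$. It lies in $\overline{\mathcal T}$, as one sees by adding to $I_p$ a small nilpotent Jordan matrix with the prescribed blocks. Here $1-\mu_B=m/n$, $q_B=c^2+pm/n$ and $\Delta_B=c^4+c^2$. By \eqref{eq}, $\varepsilon_Bq_B<2pm/n$. Choose $c>0$ so that $\varepsilon q_B=2pm/n$. Then $\varepsilon_B<\varepsilon$, and \eqref{test} yields
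\begin{equation}\label{low1}
\Sigma\ge\varepsilon q\,\frac{m}{2np}.
\end{equation}

For the second matrix, let $s>1$, and define $\xi,\zeta\in\mathbb R^{k+1}$ by
$$
\xi_i=s^{-i/2},\quad\zeta_i=s^{i/2}\quad(i\le k),\qquad
\xi_{k+1}=-\sqrt k\,s^{-(k+1)/2},\quad\zeta_{k+1}=\sqrt k\,s^{(k+1)/2}.
$$
Then $\zeta^*\xi=0$. Let $T$ be the upper triangular part of $\xi\zeta^*$, including the diagonal. Its diagonal is $(1,\dots,1,-k)$ and its superdiagonal has no zero entry. So $T$ has a single Jordan block for the eigenvalue $1$, of order $k$. Using $\sum_{j<i}\zeta_j^2\le s^i/(s-1)$, $\|\xi\|^2\le2/(s-1)$ and $\|\zeta\|^2\le2ks^{k+1}$, we find
\begin{equation}\label{T}
\|T-\xi\zeta^*\|^2=\sum_i\xi_i^2\sum_{j<i}\zeta_j^2\le\frac{2k}{s-1},\qquad
\|T\|^2\le\|\xi\|^2\|\zeta\|^2\le\frac{4ks^{k+1}}{s-1}.
\end{equation}
Put $h=p-k$ and $B=T\oplus I_h\oplus0_{m-1}$. A small perturbation of $I_h$ supplies the remaining Jordan blocks, so $B\in\overline{\mathcal T}$. Since $\tr B=h$, we have
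$$
\beta:=1-\mu_B=\frac{m+k}{n},\qquad q_B=\|T\|^2+h\beta,
$$
and
$$
\big\|B-\mu_BI-(\xi\zeta^*\oplus0_{n-k-1})\big\|^2=\|T-\xi\zeta^*\|^2+h\beta.
$$
Let $Z=\beta\tau/(1-\kappa)$. From $\tau=h+k\kappa$ and $n=h+m+k$ we get $\beta\tau\ge k\kappa$. Hence $k\kappa/(1-\kappa)\le Z$, and also $h\beta\le Z$. For $s>1/\kappa$, Lemma \ref{l:dist}(b) and \eqref{T} give
$$
\varepsilon_Bq_B\le4\left(\frac{2k}{s-1}+h\beta\right)<12Z.
$$
At $s=1/\kappa$ we have $s^{k+1}=1/\varepsilon$, so $\varepsilon q_B\le5Z$ by \eqref{T}. As $s\to\infty$ we have $q_B\to\infty$, since the $(1,k+1)$ entry of $T$ is $\sqrt k\,s^{k/2}$. We can therefore choose $s>1/\kappa$ with $\varepsilon q_B=12Z$. Then $\varepsilon_B<\varepsilon$, and \eqref{test} yields
\begin{equation}\label{low2}
\Sigma\ge\frac{\varepsilon q\beta^2}{12Z}=\varepsilon q\,\frac{(1-\kappa)(m+k)}{12n\tau}.
\end{equation}

Finally, $\tau\ge\kappa p$. Hence \eqref{low1} and \eqref{low2} give
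\begin{equation*}
G=\varepsilon q\left(\frac{\kappa m}{n\tau}+\frac{(1-\kappa)(m+k)}{n\tau}\right)\le2\Sigma+12\Sigma=14\Sigma.\qedhere
\end{equation*}
\end{proof}

\begin{remark}[Earlier bounds]
The choice $t=1$, $u=0$ in \eqref{R} gives the radius $\sqrt{(n-1)q_A/n}$ of Wolkowicz and Styan \cite{WS}. Later disks \cite{HW,SKS,ZJ} are obtained from estimates for $V=\sum_i|\lambda_i-\mu_A|^2$. If $\lambda$ has algebraic multiplicity at least $t$, then \cite[Theorem 2.3]{SSS} gives
\begin{equation}\label{var}
|\lambda-\mu_A|^2\le\frac{n-t}{2nt}\left(V+\Big|\sum_i(\lambda_i-\mu_A)^2\Big|\right)\le\frac{n-t}{nt}\,V.
\end{equation}
The inequality $\sum_i|\lambda_i|^2\le\sqrt{\|A\|^4-\Delta_A}$ of \cite{KVW}, applied to $A-\mu_AI$ as in \cite{SKS}, gives $V\le\sqrt{q_A^2-\Delta_A}$ and hence \eqref{known}. In turn \eqref{known} implies \eqref{chen}, because both $q_A$ and the square root in \eqref{chen} are at least $\sqrt{q_A^2-\Delta_A}$. Corollary \ref{c:explicit} thus gives the strict improvement stated in the introduction.

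Theorem \ref{t:bound} cannot be obtained by inserting a better estimate of $V$ into \eqref{var}. For $t\le n-2$ and $0<u<1$, the nonzero eigenvalues of $N_u$ are real and not all equal. So \eqref{var} is strict for $\lambda=0$ even with the exact value of $V$, whereas \eqref{main} is an equality. For example, let
$$
A=\begin{pmatrix}3&0\\3&0\end{pmatrix}\oplus\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad\lambda=0,\qquad t=2.
$$
Then $\mu_A=5/4$, $q_A=63/4$ and $\Delta_A=162$. The radii given by \eqref{chen}, \eqref{known} and \eqref{var} are about $1.785$, $1.523$ and $1.299$, while \eqref{main} gives the exact distance $1.25$. For other matrices, bounds that use more information, such as $\tr A^2$ or individual entries, can be smaller than \eqref{main}.
\end{remark}

\begin{remark}[Strongly nonnormal matrices]
Fix $n$ and $q$, and let $\varepsilon\to0$. The radius in \eqref{chen} does not tend to zero, and the radius in \eqref{known} is of order $\varepsilon^{1/4}$ for every multiplicity less than $n$. By Theorem \ref{t:jordan}, the largest possible value of $|\lambda-\mu|$ for algebraic multiplicity $p<n$ is of order $\varepsilon^{p/(2p+2)}$ if $\lambda$ has one Jordan block, and of order $\varepsilon^{1/2}$ if it has more than one. So the exponent $1/4$ is improved for every $p\ge2$. We do not claim that the constants in \eqref{jordan} are optimal. For $\varepsilon$ near $1$, the bound \eqref{known} with $t=p$ is smaller than $2G$.
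\end{remark}

\begin{remark}[Sources of the methods]
The link between lower bounds for the rank and the location of eigenvalues goes back at least to Fan and Hoffman \cite{FH}, and we have used it in the same way as \cite{Chen}. The numbers $d_j$ in Lemma \ref{l:id} are variances of $M$; variances were used to bound commutators by Audenaert \cite{Aud}. The block form in the proof of Theorem \ref{t:jordan} is the classical staircase form; see \cite{GW}.
\end{remark}

\end{document}
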